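\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\curl}{\operatorname{curl}}
\newcommand{\eps}{\epsilon}
\title{Sharp Lower Bounds on the Spectra\\ of Non--Hermitian Models $H+iH'$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\section*{Abstract}

The quaternion algorithm of Jarosz and Nowak describes the large $N$ spectrum
of $X=H+iH'$, where $H$ and $H'$ are freely independent hermitian matrices. We
determine how small the widths and the radius of this spectrum can be. Let $H$
and $H'$ have arbitrary compactly supported laws with mean zero and variances
$\sigma^2,\sigma'^2>0$, and put $V=\sigma^2+\sigma'^2$. The eigenvalue
distribution is understood as the Brown measure of the limiting operator. We
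prove that its real and imaginary parts have standard deviations at least
$\sigma^2/\sqrt V$ and $\sigma'^2/\sqrt V$, with equality only when both laws
are semicircular. We also prove that its support reaches distance at least
$\sqrt V$ from the origin. This second bound is attained for every pair of
variances, and one relation between the two Blue's functions characterizes all
cases of equality. For sums of more free hermitian terms with complex
coefficients the two standard deviations still add up to at least $\sqrt V$,
where $V$ is the total variance. The bound on the radius fails already for
three terms.

\medskip\noindent
Keywords: Non--hermitian random matrix models, free random variables, Brown
measure.

\section{Introduction}

The eigenvalues of a hermitian matrix carry its whole Hilbert--Schmidt norm.
For a non--hermitian matrix only Schur's upper bound survives, and the
deficit is known as the departure from normality~\cite{Hen}. In general there
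is no bound from below. The hermitian and anti--hermitian parts of a strictly
upper triangular Gaussian matrix are uncorrelated and obey the semicircle law,
just as for the Girko--Ginibre ensemble. Yet all its eigenvalues vanish, and
the limiting operator has spectrum $\{0\}$~\cite{DH}.

Jarosz and Nowak~\cite{JN} considered the class $X=H+iH'$ in which the two
parts are \emph{free}. Using quaternion Green's and Blue's functions they
reduced the spectral problem for this class to a few scalar equations. These
equations are solved one model at a time, and the solutions range from filled
ellipses to arcs of hyperbolas. This leaves open which restrictions hold for
the whole class. In particular, can a suitable choice of the two laws make the
spectrum shrink while the variances stay fixed?

In this paper we find the exact limits of such shrinking, for bounded $H$,
$H'$ and at the level of the Brown measure. With the variances fixed, the
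Gaussian model, which is the first example in~\cite{JN}, has the smallest
mean square widths and is the only model that attains them. No model has a
smaller radius than the Girko--Ginibre disc of the same total variance. Apart
from compact support we assume nothing about the two laws, so atoms, gaps and
singular parts are allowed.

Section~2 recalls the Brown measure and its regularization. In section~3 we
state the two bounds and compare them with earlier work. In section~4 we turn
the quaternion addition law into a differential equation and obtain two
integral relations from it. They give the bound on the widths in section~5.
Section~6 contains the bound on the radius and the examples, and section~7 a
summary. Three appendices hold the technical parts of the proofs.

\section{Green's Functions and the Brown Measure}

We work directly at $N=\infty$. Matrices are replaced by bounded operators in
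a von Neumann algebra with a faithful normal tracial state $\tau$, which plays
the role of $\frac1N\langle\mathrm{Tr}\,\cdot\,\rangle$. We write
$\|A\|_2^2=\tau(A^\dagger A)$ and denote the corresponding Hilbert space by
$L^2$.

The holomorphic Green's function of $A$ is $G_A(z)=\tau((z-A)^{-1})$. Its
functional inverse near $z=\infty$ is the Blue's function
\[
B_A(s)=\frac1s+R_A(s),\qquad R_A(s)=\sum_{n\ge1}\kappa_n(A)s^{n-1},
\]
where $\kappa_n$ are the free cumulants. A hermitian $A$ is semicircular when
$\kappa_n=0$ for $n\ge3$.

For a general $X$, $z=x+iy$ and $\eps>0$ put
\begin{gather*}
Y=z-X,\qquad W=Y^\dagger Y+\eps^2,\qquad \tilde W=YY^\dagger+\eps^2,\\
L(x,y,\eps)=\tfrac12\tau(\log W),\qquad h=\tau(W^{-1})=\tau(\tilde W^{-1}).
\end{gather*}
We use the following standard facts, see \cite{Bro,HS} and
\cite[Chapter~11]{MS}. The potential $L$ is real analytic for $\eps>0$, and
\begin{equation}\label{eq:D}
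D:=L_{xx}+L_{yy}=2\eps^2\tau(W^{-1}\tilde W^{-1})>0 .
\end{equation}
As $\eps\to0$, $L$ decreases to a subharmonic function which is finite almost
everywhere. The measures $\frac1{2\pi}D\,dx\,dy$ have mass one and converge
weakly to the \emph{Brown measure} $\mu_X$. This measure is supported in the
spectrum of $X$, and
\begin{equation}\label{eq:weyl}
\int z^n\,d\mu_X=\tau(X^n),\qquad \int|z|^{2n}\,d\mu_X\le\|X^n\|_2^2 .
\end{equation}

All our statements concern $\mu_X$. By a theorem of \'Sniady~\cite{Sni}, it
is the limiting eigenvalue distribution of any uniformly bounded matrix model
of $X$, once a suitable vanishing multiple of a Ginibre matrix is added.

\section{Free Random Variables and the Two Bounds}

It costs nothing at first to allow several summands,
\begin{equation}\label{eq:X}
X=\sum_{j=1}^k\lambda_jH_j,\qquad |\lambda_j|=1,\qquad
V=\|X\|_2^2=\sum_j\tau(H_j^2)>0,
\end{equation}
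where the $H_j$ are bounded, hermitian, freely independent and centered. The
main case is
\begin{equation}\label{eq:X2}
X=H+iH',\qquad \tau(H^2)=\sigma^2>0,\qquad \tau(H'^2)=\sigma'^2>0,
\end{equation}
again with $H$, $H'$ bounded, hermitian, free and centered. We measure the
spectrum by its two widths and its radius,
\[
w_x^2=\int x^2\,d\mu_X,\qquad w_y^2=\int y^2\,d\mu_X,\qquad
r=\max\{|z|:z\in\operatorname{supp}\mu_X\}.
\]
The spectral radius of $X$ is at least $r$. If the means are not zero, all
distances are to be measured from the point $\tau(X)$.

\begin{theorem}\label{th:w}
Every $X$ of the form \eqref{eq:X} satisfies
\begin{equation}\label{eq:wsum}
w_x+w_y\ge\sqrt V .
\end{equation}
In the case \eqref{eq:X2},
\begin{equation}\label{eq:w}
w_x\ge\frac{\sigma^2}{\sqrt{\sigma^2+\sigma'^2}},\qquad
w_y\ge\frac{\sigma'^2}{\sqrt{\sigma^2+\sigma'^2}},
\end{equation}
and equality in any one of these three inequalities holds if and only if both
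$H$ and $H'$ are semicircular.
\end{theorem}

For \eqref{eq:X2} the squared departure from normality therefore obeys
\[
\|X\|_2^2-\int|z|^2\,d\mu_X\le\frac{2\sigma^2\sigma'^2}{\sigma^2+\sigma'^2}
\le\frac12\|X\|_2^2 .
\]
So freeness reverses Schur's inequality up to a factor of two, and the
Girko--Ginibre model is the most non--normal member of the class.

\begin{theorem}\label{th:r}
Every $X=H+iH'$ as in \eqref{eq:X2} satisfies
\begin{equation}\label{eq:r}
r\ge\sqrt{\sigma^2+\sigma'^2}.
\end{equation}
Equality holds if and only if, for all small $s\neq0$,
\begin{equation}\label{eq:ext}
R_H(s)B_H(s)+R_{H'}(is)B_{H'}(is)=\sigma^2+\sigma'^2 .
\end{equation}
Moreover, $(z-X)^{-1}$ exists in $L^2$ for $|z|>r$, and for every $\rho>r$
\begin{equation}\label{eq:res}
\max_{|z|=\rho}\|(z-X)^{-1}\|_2^2\ge\frac1{\rho^2-V}.
\end{equation}
\end{theorem}

The right side of \eqref{eq:res} is the exact value for the Girko--Ginibre
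model. In section~\ref{s:ex} we solve \eqref{eq:ext} for each pair of
variances, and we show that \eqref{eq:r} does not extend to $k=3$.

Let us compare these statements with what is known. Haagerup and
Larsen~\cite{HL} proved that the spectral radius equals $\|X\|_2$ for
$R$--diagonal operators and for \emph{products} of two centered free elements.
Theorem~\ref{th:r} is a counterpart for sums, where an inequality replaces the
identity. Lehner~\cite{Leh} gave implicit equations for the outer boundary of
the spectrum of a free sum, and we use the resolvent factorization behind
them. Belinschi, \'Sniady and Speicher~\cite{BSS} put the matrix--valued
Green's function method on a rigorous footing.

The Brown measure of $H+iH'$ has been computed in several families: for two
semicircular parts~\cite{SCSS,BL}, for one semicircular part by Hall and
Ho~\cite{HH}, for two laws with two atoms each by Zhou~\cite{Zhou}, and for one
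free Poisson part, under conditions on the other part, by Lehner, Nica,
Szpojankowski and Zhong~\cite{LNSZ}. The closest to Theorem~\ref{th:w}
is~\cite{HH}. When $H'$ is semicircular, one can read off from the formulas
there that $w_y^2$ is $\sigma'^4$ times the free Fisher information of $H+H'$.
In that case \eqref{eq:w} becomes Voiculescu's free Cram\'er--Rao
inequality~\cite{Voi93}. This reduction depends on the semicircular part, and
we know of no earlier bound of the form \eqref{eq:w} or \eqref{eq:r} for a
general pair of laws.

\section{The Quaternion Green's Function as a Change of Variables}

In this section $X$ has the general form \eqref{eq:X}. We never solve the
equations of~\cite{JN}. The plan is instead the following.
\begin{enumerate}
\item We write the addition law near infinity, where it is an identity between
convergent series.
\item We extract from it a differential equation for $L$ in which the laws of
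the $H_j$ do not appear. By analyticity it holds for all $\eps>0$.
\item We integrate over the half--space $\eps>0$. The boundary $\eps=0$
produces the Brown measure, and infinity produces the variance.
\end{enumerate}

\subsection{Notation}

Let $q=(q_1,q_2,q_3)=(x,y,\eps)$. Let $P=(p_1,p_2,p_3)$ be the gradient of $L$
and $K$ its $3\times3$ Hessian, both with respect to $q$. With $p=p_1+ip_2$ we
have $p=\tau(W^{-1}Y)$ and $p_3=\eps h$. Put
\[
Z=\begin{pmatrix}z&i\eps\\ i\eps&\bar z\end{pmatrix},\qquad
M=\begin{pmatrix}Y&i\eps\\ i\eps&Y^\dagger\end{pmatrix},\qquad
Q=\begin{pmatrix}\bar p&-ip_3\\ -ip_3&p\end{pmatrix}.
\]
Then $M^\dagger M=\operatorname{diag}(W,\tilde W)$, and applying $\tau$ to the
entries of $M^{-1}$ gives $Q$. Thus $Q$ is the quaternion Green's function
of~\cite{JN} at the point $Z$. Finally let
\begin{equation}\label{eq:zeta}
\ell=\frac1h,\qquad \zeta=q-\ell P=(\zeta_1,\zeta_2,0).
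\end{equation}
We identify $\zeta$ with the complex number
$\zeta_1+i\zeta_2=\tau(W^{-1}X)/h$. In particular $|\zeta|\le\|X\|$. For
$X=H+iH'$ the functions $\zeta_1$, $\zeta_2$, $-\ell$ are the quantities $k$,
$k'$, $l$ of \cite[section~5]{JN}, taken here at $\eps>0$.

The following estimates hold for any bounded operator and are proved in
appendix~\ref{a:est}.

\begin{lemma}\label{l:est}
We have $|P|^2\le h$ and $\|K\|\le h$. As $\eps\to0$, the functions
\[
\eps|P|,\qquad \eps\,(|\partial_xp_3|+|\partial_yp_3|),\qquad \ell D
\]
tend to zero in $L^1(dx\,dy)$ on every bounded part of the plane.
\end{lemma}

\subsection{The Addition Law as a Differential Equation}

Let $\Lambda_j=\operatorname{diag}(\lambda_j,\bar\lambda_j)$ and
$R_j=R_{H_j}$. The matrices $\Lambda_jH_j$ are free over the $2\times2$ complex
matrices, so their matrix--valued $R$--transforms add, see \cite{Voi95} and
\cite[Chapters~9, 10]{MS}. For large $|q|$ this is the addition law
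of~\cite{JN},
\begin{equation}\label{eq:add}
Z=Q^{-1}+\sum_j\Lambda_jR_j(Q\Lambda_j).
\end{equation}
Put $e_j=(\Re\lambda_j,\Im\lambda_j,0)$. The quaternion $Q\Lambda_j$ has
eigenvalues $u_j,\bar u_j$, where $\Re u_j=e_j\cdot P$ and $|u_j|=|P|$. As
in~\cite{JN}, a check on the two eigenvalues gives
$R_j(Q\Lambda_j)=k_j-v_j(Q\Lambda_j)^\dagger$, with
\begin{equation}\label{eq:kv}
k_j=\frac{\Im(u_jR_j(u_j))}{\Im u_j},\qquad v_j=\frac{\Im R_j(u_j)}{\Im u_j}.
\end{equation}
Both are real analytic functions of $P$ near $0$, and
$k_j=2\tau(H_j^2)\,e_j\cdot P+O(|P|^2)$, $v_j=\tau(H_j^2)+O(|P|)$. Since
$Q^{-1}=Q^\dagger/|P|^2$, equation \eqref{eq:add} reads
\begin{equation}\label{eq:blue}
q=\frac P{|P|^2}+\sum_j(k_je_j-v_jP).
\end{equation}
Comparison with \eqref{eq:zeta} gives, for large $|q|$,
\begin{equation}\label{eq:inf}
\ell=\frac1{|P|^2}-\sum_jv_j,\qquad \zeta=\sum_jk_je_j .
\end{equation}

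From now on $\nabla$, $\dv$, $\curl$ and $\partial_1,\partial_2,\partial_3$
always refer to the variables $P$.

\begin{lemma}\label{l:pde}
On the half--space $\eps>0$ we have $\det K\le0$, and the set $\mathcal U$
where $\det K<0$ has full measure. On $\mathcal U$ the components of $P$ are
local coordinates, and the symmetric matrix $\partial q/\partial P=K^{-1}$
satisfies
\begin{equation}\label{eq:pde}
\mathrm{Tr}\,K^{-1}=\ell .
\end{equation}
\end{lemma}

\begin{proof}
Use cylindrical coordinates about the axis $e_j$, with $s=e_j\cdot P$ and $t$
the distance from the axis, so that $u_j=s+it$. The field $k_je_j-v_jP$ has
axial component $\Re R_j(u_j)$ and radial component $-\Im R_j(u_j)$. By the
Cauchy--Riemann equations its divergence is
\[
\partial_s\Re R_j-\partial_t\Im R_j-\frac{\Im R_j}t=-v_j .
\]
(This is the computation behind Fueter's theorem on quaternion extensions of
holomorphic functions~\cite{Fue}.) Also $\dv(P/|P|^2)=1/|P|^2$. So for large
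$|q|$, where \eqref{eq:blue} shows that $K$ is invertible, we get
\eqref{eq:pde}. Written as $h\,\mathrm{Tr}(\operatorname{adj}K)=\det K$, it is
an identity between real analytic functions, and so it holds on the whole
half--space. The function $\det K$ is analytic and not identically zero, hence
its zero set has measure zero.

Suppose that $\det K>0$ at some point, and let $d_1\ge d_2\ge d_3$ be the
eigenvalues of $K$ there. Then $\sum1/d_i=1/h$. If all $d_i$ are positive,
Lemma~\ref{l:est} gives $\sum1/d_i\ge3/h$, which is impossible. Otherwise
$d_1>0>d_2\ge d_3$. Then $1/d_1>1/|d_2|$, so $d_1+d_2<0$. But $D$ is the trace
of $K$ on a two--dimensional subspace, so $D\le d_1+d_2$. This contradicts
\eqref{eq:D}.
\end{proof}

\subsection{Two Integral Relations}

Introduce on $\mathcal U$ the positive measure
\[
dm=\frac1{2\pi}\,\eps\,|\det K|\,dx\,dy\,d\eps .
\]
Because $\det K$ has a fixed sign, certain positive integrals against $m$ can
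be evaluated by Stokes' theorem. This is done in appendix~\ref{a:stokes}, with
the following result.

\begin{lemma}\label{l:int}
For every convex $C^2$ function $\varphi\ge0$ on the plane, with second
derivatives $\varphi_{ij}$,
\begin{equation}\label{eq:I}
\int\sum_{i,j=1}^2\varphi_{ij}(\zeta)\,\nabla\zeta_i\cdot\nabla\zeta_j\,dm
\le\int\varphi\,d\mu_X-\varphi(0).
\end{equation}
Moreover,
\begin{equation}\label{eq:II}
\int\big((\dv\zeta)^2+|\curl\zeta|^2\big)\,dm=\frac V2 .
\end{equation}
\end{lemma}

The first relation also controls the resolvent outside the disc $|z|\le r$.
This needs an argument, because the spectrum of an operator may be larger than
the support of its Brown measure. The argument is in appendix~\ref{a:res}.

\begin{lemma}\label{l:res}
We have $r=\limsup_n\|X^n\|_2^{1/n}$. Consequently
$T(z)=\sum_{n\ge0}X^nz^{-n-1}$ is a holomorphic $L^2$--valued function on
$|z|>r$, and it is the inverse of $z-X$.
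\end{lemma}

\section{The Widths of the Spectrum}

We now prove Theorem~\ref{th:w}. Since $\zeta_3=0$, the integrand of
\eqref{eq:II} equals
\begin{equation}\label{eq:cs}
|\nabla\zeta_1|^2+|\nabla\zeta_2|^2
+2(\partial_1\zeta_1\,\partial_2\zeta_2-\partial_2\zeta_1\,\partial_1\zeta_2)
\le(|\nabla\zeta_1|+|\nabla\zeta_2|)^2 .
\end{equation}
The choices $\varphi=x^2$ and $\varphi=y^2$ in \eqref{eq:I} give
\[
\int|\nabla\zeta_1|^2\,dm\le\frac{w_x^2}2,\qquad
\int|\nabla\zeta_2|^2\,dm\le\frac{w_y^2}2 .
\]
By the triangle inequality in $L^2(m)$,
\[
\frac V2\le\int(|\nabla\zeta_1|+|\nabla\zeta_2|)^2\,dm\le\frac{(w_x+w_y)^2}2,
\]
which is \eqref{eq:wsum}.

Now let $X=H+iH'$. By \eqref{eq:weyl},
$w_x^2-w_y^2=\Re\tau(X^2)=\sigma^2-\sigma'^2$, that is,
\[
w_x^2-\frac{\sigma^4}V=w_y^2-\frac{\sigma'^4}V .
\]
The numbers $w_x-\sigma^2/\sqrt V$ and $w_y-\sigma'^2/\sqrt V$ therefore have
the same sign. Their sum is $w_x+w_y-\sqrt V$. This proves \eqref{eq:w} and
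shows that the three cases of equality coincide.

Suppose that equality holds. Then \eqref{eq:cs} is an equality almost
everywhere. For small $P$ we have $\zeta_1=k_1$ and $\zeta_2=k_2$, and neither
gradient vanishes. The determinant in \eqref{eq:cs} involves only the first two
components of these gradients, so equality forces
$\partial_3k_1=\partial_3k_2=0$. By \eqref{eq:kv}, the part of $k_j$ which is
homogeneous of degree $n-1$ in $P$ is $\kappa_n(H_j)\Im(u_j^n)/\Im u_j$, where
$H_1=H$ and $H_2=H'$. For $n\ge3$ this quotient depends on $p_3$. Hence all
cumulants of order $n\ge3$ vanish, and both parts are semicircular.

Conversely, for two semicircular parts $\mu_X$ is uniform on the ellipse with
semi--axes $2\sigma^2/\sqrt V$ and $2\sigma'^2/\sqrt V$, see~\cite{BL}. Its
widths are half of the semi--axes, so equality holds. Theorem~\ref{th:w} is
proved.

\section{The Radius of the Spectrum in the Case of Two Free Parts}

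Here $X=X_1+X_2$ with $X_1=H$ and $X_2=iH'$. We construct a non--holomorphic
function on $|z|>r$ whose zeros all have index $-1$, and then count these zeros
by the argument principle. Counting with signs in this way is familiar from the
theory of harmonic polynomials~\cite{KS}. In our setting the sign comes from
freeness.

\subsection{The Holomorphic Solution}

For $|z|>r$ put $g=\tau(T(z))=\int(z-w)^{-1}d\mu_X(w)$. Since
$\Re(zg)>\frac12$, the function $F=1/g$ is holomorphic there. In this section
$h=\|T(z)\|_2^2$ and $\ell=1/h$ denote the values at $\eps=0$. They are
positive and real analytic on $|z|>r$.

For large $z$ let $\omega_1=B_H(g)$ and $\omega_2=B_{iH'}(g)=iB_{H'}(ig)$. The
scalar addition law and the definition of the Blue's function give
\begin{equation}\label{eq:sub}
\omega_1+\omega_2=z+F,\qquad g\,(1+a_j)(\omega_j-X_j)=1,
\end{equation}
where the second equation defines a small centered function $a_j$ of $X_j$.
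This leads to the factorization of Haagerup~\cite{Haa} and Lehner~\cite{Leh},
\begin{gather*}
z-X=F\,(1+a_1)^{-1}(1-a_1a_2)(1+a_2)^{-1},\\
T=g\,(1+a_2)(1-a_1a_2)^{-1}(1+a_1).
\end{gather*}
So $T/g$ is the sum of all alternating words in $a_1,a_2$, each taken once. By
freeness these words are orthogonal, and the norm of a word is the product of
the norms of its letters. Summing the geometric series we find
\begin{equation}\label{eq:alpha}
\ell|g|^2=1-\alpha_1-\alpha_2,\qquad
\alpha_j=\frac{\|a_j\|_2^2}{1+\|a_j\|_2^2}.
\end{equation}
The conditional expectation $E_j$ onto the functions of $X_j$ annihilates all
words except $1$ and $a_j$. Hence
\[
a_j=F\,E_jT-1,\qquad \omega_j=F\,(1+\tau(X_jT)).
\]
These formulas extend $a_j\in L^2$ and $\omega_j$ holomorphically to $|z|>r$.
Equations \eqref{eq:sub} and \eqref{eq:alpha} remain true there by analytic
continuation.

Take the imaginary part of $g=\tau((\omega_1-H)^{-1})$ and the real part of
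$g=\tau((\omega_2-iH')^{-1})$. The two resolvents have squared $L^2$ norms
$|g|^2/(1-\alpha_j)$, so
\begin{equation}\label{eq:im}
\Im\omega_1=(1-\alpha_1)\Im F,\qquad \Re\omega_2=(1-\alpha_2)\Re F .
\end{equation}
Define the holomorphic function $S=\omega_1-\omega_2$. For large $z$,
\begin{equation}\label{eq:zS}
\begin{split}
zS&=\omega_1(\omega_1-F)-\omega_2(\omega_2-F)\\
&=R_H(g)B_H(g)+R_{H'}(ig)B_{H'}(ig)=V+O(1/z).
\end{split}
\end{equation}
Thus \eqref{eq:ext} means that $zS\equiv V$. From \eqref{eq:sub} and
\eqref{eq:im},
\[
\bar z-S=(\bar\omega_1-\omega_1)+(\bar\omega_2+\omega_2)-\bar F
=(\alpha_1-\alpha_2)F+(1-\alpha_1-\alpha_2)\bar F .
\]
Together with \eqref{eq:alpha} this gives, for any real constant $c$,
\begin{equation}\label{eq:psi}
\psi_c:=g\,(\bar z-S)-cg^2=\alpha_1-\alpha_2+(\ell-c)\,g^2 .
\end{equation}

\subsection{Counting the Zeros}

\begin{lemma}\label{l:index}
If $\psi_c(z)=0$ at a point with $|z|>r$ and $0<c<\ell(z)$, then
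$|\partial_z\psi_c|<|\partial_{\bar z}\psi_c|$ at this point. The zero is
therefore isolated and has index $-1$.
\end{lemma}

\begin{proof}
By \eqref{eq:psi}, $g^2$ is real at the zero. We first show that
\begin{equation}\label{eq:Fp}
F'\ne0,\qquad \Re\frac1{F'}\ge\ell|g|^2 .
\end{equation}
Differentiate the second equation in \eqref{eq:sub}, multiply by $g(1+a_j)$
and take the trace. This gives $g'=-\omega_j'g^2(1+\tau(a_j^2))$. Hence
\begin{equation}\label{eq:der}
F'=(1+\tau(a_j^2))\,\omega_j',\qquad \omega_1'+\omega_2'=1+F' .
\end{equation}

Suppose that $g^2>0$. Then $\omega_1$ is real by \eqref{eq:im}, so $a_1$ is
hermitian and $\tau(a_1^2)=\|a_1\|_2^2$. By \eqref{eq:alpha}, the equation
$\psi_c=0$ reads $1-2\alpha_2=cg^2>0$. Hence
$|\tau(a_2^2)|\le\|a_2\|_2^2<1$. If instead $g^2<0$, then $\omega_2$ is
imaginary, $a_2$ is hermitian, and $1-2\alpha_1=-cg^2>0$. So the same
statements hold with the two indices exchanged.

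For $|w|\le A<1$ one has $\Re\frac1{1+w}\ge\frac1{1+A}$. In both cases we
therefore obtain
\[
\Re\frac1{1+\tau(a_j^2)}\ge1-\alpha_j,\qquad j=1,2 .
\]
By \eqref{eq:der},
\[
F'\left(\frac1{1+\tau(a_1^2)}+\frac1{1+\tau(a_2^2)}-1\right)=1,
\]
and \eqref{eq:Fp} follows from \eqref{eq:alpha}.

Everywhere on $|z|>r$ we have $\partial_{\bar z}\psi_c=g$ and
$\psi_c-\bar\psi_c=(\ell-c)(g^2-\bar g^2)$. Apply $\partial_z$ to the last
identity at the zero, where $g^2=\bar g^2$. We get
\[
\partial_z\psi_c=\bar g+2(\ell-c)gg'=\bar g\,(1-2tF'),\qquad t=(\ell-c)|g|^2 .
\]
By \eqref{eq:Fp}, $0<t<\Re(1/F')$, and this implies $|1-2tF'|<1$.
\end{proof}

Fix $\rho>r$ and put $\ell_\rho=\inf_{|z|\ge\rho}\ell>0$. On the circle
$|z|=\rho$ the function $\psi_c$ coincides with
\begin{equation}\label{eq:Psi}
\Psi_{\rho,c}=g\left(\frac{\rho^2}z-S\right)-cg^2
=\frac{\rho^2-V-c}{z^2}+O(z^{-3}),
\end{equation}
which is holomorphic on $r<|z|\le\infty$.

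\begin{lemma}\label{l:count}
If $0<c<\ell_\rho$, then $\Psi_{\rho,c}$ has at most two zeros in
$\rho<|z|\le\infty$, counted with multiplicity.
\end{lemma}

\begin{proof}
At infinity $\psi_c=\bar z/z+o(1)$, so its winding number on large circles is
$-2$. By Lemma~\ref{l:index} it has a finite number $n$ of zeros in
$|z|\ge\rho$, each of index $-1$. If none lies on $|z|=\rho$, the winding
number on this circle is $n-2\ge-2$. This is also the winding number of
$\Psi_{\rho,c}$, which equals minus the number of its zeros outside the circle.

If some zeros lie on the circle, we apply this argument to slightly larger
radii and let them decrease to $\rho$. The limit $\Psi_{\rho,c}$ is not
identically zero because $n$ is finite. Hurwitz's theorem, in the variable
$1/z$, finishes the proof.
\end{proof}

By \eqref{eq:Psi} and Lemma~\ref{l:count}, $\rho^2-V$ differs from every
$c\in(0,\ell_\rho)$. In other words,
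\begin{equation}\label{eq:gap}
\ell_\rho\le\rho^2-V\qquad\text{whenever }\rho>\max(r,\sqrt V).
\end{equation}
If $r<\sqrt V$, the left side is at least $\ell_{\sqrt V}>0$, while the right
side tends to zero as $\rho\downarrow\sqrt V$. This contradiction proves
\eqref{eq:r}. The function $h=\|T\|_2^2$ is subharmonic and vanishes at
infinity, so its maximum over $|z|\ge\rho$ is attained on the circle. Thus
\eqref{eq:gap} also gives \eqref{eq:res}.

\subsection{The Case of Equality}

Let $\rho>r$ and let $c\downarrow0$ in Lemma~\ref{l:count}. The limit
$\Psi_{\rho,0}=g\,(\rho^2-zS)/z$ has a zero of order exactly two at infinity.
By Hurwitz's theorem it has no other zero in $|z|>\rho$, so
\begin{equation}\label{eq:omit}
zS(z)\ne\rho^2\qquad\text{for }|z|>\rho>r .
\end{equation}
Suppose that $r=\sqrt V$. If $zS$ were not constant, then by \eqref{eq:zS} and
the open mapping theorem at infinity it would take a value $\rho^2\in(V,4V)$ at
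some point with $|z|>2\sqrt V$. This contradicts \eqref{eq:omit}. Hence
$zS\equiv V$, which is \eqref{eq:ext}.

Conversely, assume that $S=V/z$. Let $\nu_1$ be the law of the average of two
free copies of $H$, and let $G_1$ be its Green's function. Its Blue's function
is $R_H(s/2)+1/s$. Define $\nu_2$ and $G_2$ from $H'$ in the same way. For large
$z$ we then have
\begin{equation}\label{eq:half}
G_1(z_1)=2g=-iG_2(z_2),
\end{equation}
where
\[
z_1=\omega_1-\frac F2=\frac12\Big(z+\frac Vz\Big),\qquad
z_2=\frac1i\Big(\omega_2-\frac F2\Big)=\frac1{2i}\Big(z-\frac Vz\Big).
\]
The explicit expressions on the right map $|z|>\sqrt V$ conformally onto the
complement of the interval $I=[-\sqrt V,\sqrt V]$. On this domain $z_1$ is real
only for real $z$, and $z_2$ is real only for imaginary $z$.

So the left side of \eqref{eq:half} is holomorphic off the real axis, and the
right side is holomorphic off the imaginary axis. They agree in each of the
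four quadrants, and together they define a holomorphic function on
$|z|>\sqrt V$. Hence $G_1$ and $G_2$ extend holomorphically to the complement of
$I$, and both $\nu_j$ are supported in $I$. It follows that
\[
J_j(z)=\int\frac{d\nu_j(t)}{|z_j-t|^2}
\]
is positive and real analytic on $|z|>\sqrt V$.

For large $z$, \eqref{eq:im} and \eqref{eq:half} give
$\Im z_j=(1-2\alpha_j)\Im(1/G_j(z_j))$. On the other hand
$\Im(1/G_j(z_j))=J_j\Im z_j/|2g|^2$. Therefore $1-2\alpha_j=4|g|^2/J_j$, and
\eqref{eq:alpha} becomes
\[
\frac1h=\frac2{J_1}+\frac2{J_2}.
\]
So $h$ continues real analytically to $|z|>\sqrt V$. Its mean over a large
circle $|z|=t$ is $\sum_n\|X^n\|_2^2\,t^{-2n-2}$, and this function continues
analytically along $t>\sqrt V$. By Pringsheim's theorem, a power series with
non--negative coefficients is singular at the positive point of its circle of
convergence. Lemma~\ref{l:res} now gives $r\le\sqrt V$. Theorem~\ref{th:r} is
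proved.

\subsection{Examples}\label{s:ex}

\noindent$\bullet$ {\bf The Girko--Ginibre Model.}\\
For semicircular parts $R_H(s)=\sigma^2s$ and $R_{H'}(s)=\sigma'^2s$. The left
side of \eqref{eq:ext} is $V+(\sigma^4-\sigma'^4)s^2$. So the Gaussian model
always minimizes the widths, but it minimizes the radius only when
$\sigma=\sigma'$. In that case \eqref{eq:add} and \eqref{eq:inf} at $\eps=0$
give $g=1/z$ and $h=1/(|z|^2-V)$, so \eqref{eq:res} is an equality as well.

\medskip
\noindent$\bullet$ {\bf Two Bernoulli Laws.}\\
Let $H$ take the values $\pm\sigma$ and $H'$ the values $\pm\sigma'$, with equal
weights. From $1/G_H(w)=w-\sigma^2/w$ we get $R_HB_H=\sigma^2$, and likewise
$R_{H'}B_{H'}=\sigma'^2$. Hence \eqref{eq:ext} holds, and the bound
\eqref{eq:r} is attained for every pair of variances. Here $\mu_X$ lives on a
hyperbola (a cross if $\sigma=\sigma'$) and reaches the points
$\pm\sigma\pm i\sigma'$, see~\cite{Zhou}.

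\medskip
\noindent$\bullet$ {\bf Two Laws of Kesten Type.}\\
Let $C_\sigma$ be the Green's function of the centered semicircle law of
variance $\sigma^2$, so that $wC_\sigma=1+\sigma^2C_\sigma^2$. The formulas
\[
\frac1{G_H(w)}=w-\sigma^2C_{\sigma'}(w),\qquad
\frac1{G_{H'}(w)}=w-\sigma'^2C_{\sigma}(w)
\]
define the spectral measures of two Jacobi matrices with zero diagonal. Their
off--diagonal entries are $\sigma,\sigma',\sigma',\dots$ and
$\sigma',\sigma,\sigma,\dots$ respectively. Put $t_1=R_H(s)/\sigma^2$ and
$t_2=R_{H'}(is)/\sigma'^2$. Then
\[
R_H(s)B_H(s)=\sigma^2+\sigma^2\sigma'^2t_1^2,\qquad
R_{H'}(is)B_{H'}(is)=\sigma'^2+\sigma^2\sigma'^2t_2^2 .
\]
These equations can be rewritten as $t_1=s(1+(\sigma'^2-\sigma^2)t_1^2)$ and
$t_2=is(1-(\sigma'^2-\sigma^2)t_2^2)$. Their small solutions satisfy
$t_2=it_1$, so \eqref{eq:ext} holds. This is a second extremal family for all
variances, and it passes through the Girko--Ginibre model at $\sigma=\sigma'$.

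\medskip
\noindent$\bullet$ {\bf Three Free Summands.}\\
Bercovici and Voiculescu~\cite{BV} showed that small analytic perturbations of
the semicircular $R$--transform are again $R$--transforms. We need only that
$R(s)=s-\kappa s^3$ is the $R$--transform of a compactly supported law on the
real line for all sufficiently small $\kappa>0$. Take three free copies
$H_1,H_2,H_3$ of this law and $\lambda_j=e^{2\pi ij/3}$, so that $V=3$.

Since $\sum\lambda_j^2=\sum\lambda_j^4=0$, equation \eqref{eq:add} at $\eps=0$
gives $g=1/z$ for large $z$. In \eqref{eq:kv} we may take $u_j=\lambda_jg$, and
then $v_j=1-\kappa(u_j^2+|u_j|^2+\bar u_j^2)$. Hence by \eqref{eq:inf}
\[
h=\frac1{|z|^2-3+3\kappa|z|^{-2}} .
\]
This function is radial, so it equals its circular mean
$\sum_n\|X^n\|_2^2|z|^{-2n-2}$. Locating the first pole and using
Lemma~\ref{l:res}, we find
\[
r^2=\frac{3+\sqrt{9-12\kappa}}2<3=V .
\]
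So \eqref{eq:r} is false for three summands, although the addition law
\eqref{eq:add} and the bound \eqref{eq:wsum} remain valid.

\section{Summary}

We found the smallest widths and the smallest radius that the Brown measure of
$H+iH'$ can have when $H$ and $H'$ are bounded, free and centered, with given
variances. The widths are minimized by the Gaussian model alone. The minimal
radius is $\|H+iH'\|_2$, and it is attained exactly by the solutions of
\eqref{eq:ext}.

The two bounds use different amounts of structure. The inequality
$w_x+w_y\ge\sqrt V$ comes from the differential equation \eqref{eq:pde}, which
holds for any number of free hermitian summands. In that generality it implies
$r\ge\sqrt{V/2}$. The sharp bound $r\ge\sqrt V$ uses in addition that the term
$\alpha_1-\alpha_2$ in \eqref{eq:psi} is real, which reflects the presence of
one hermitian and one anti--hermitian summand. We have not determined the best
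lower bound on $r/\sqrt V$ for three or more summands. By the above it lies in
$[1/\sqrt2,1)$.

\appendix

\section{Estimates on the Potential}\label{a:est}

In this appendix we prove Lemma~\ref{l:est}.

Let $\tau_2$ be the normalized trace on $2\times2$ matrices over our algebra.
Then $L=\tau_2(\log|M|)$ and $\|M^{-1}\|_2^2=h$. When $q$ moves along a line
with unit speed, the derivative of $M$ is a constant unitary matrix $U$. The
first two derivatives of $L$ along the line are
\[
\Re\tau_2(M^{-1}U)\qquad\text{and}\qquad-\Re\tau_2(M^{-1}UM^{-1}U).
\]
The Cauchy--Schwarz inequality gives $|P|^2\le h$ and $\|K\|\le h$.

We have $\eps^2h\le1$, and as $\eps\to0$ this quantity tends to the trace of
the projection onto $\ker Y$. That trace is zero wherever the limit of $L$ is
finite, hence for almost every $z$. So $\eps^2h\to0$ in $L^1$ on bounded sets.
The same follows for $\eps|P|\le(\eps^2h)^{1/2}$.

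Next, $W^{-1}Y^\dagger=Y^\dagger\tilde W^{-1}$ gives
\[
\partial_zh=-\tau(W^{-2}Y^\dagger)
=-\tau\big(\tilde W^{-1/2}W^{-1/2}\cdot W^{-1/2}Y^\dagger\tilde W^{-1/2}\big).
\]
Since $\|W^{-1/2}Y^\dagger\|\le1$, we get
$|\partial_zh|^2\le h\,\tau(W^{-1}\tilde W^{-1})$. By \eqref{eq:D},
\[
\eps^2\big((\partial_xp_3)^2+(\partial_yp_3)^2\big)\le2\,(\eps^2h)\,D .
\]
The second limit follows from the Cauchy--Schwarz inequality and
$\int D\,dx\,dy=2\pi$.

Finally, $\tau(W^{-1}\tilde W^{-1})\le\tau(W^{-2})$, so
\[
\ell D\le\frac{2\eps^2\tau(W^{-2})}{\tau(W^{-1})}\le2 .
\]
Fix $z$ and let $\eps$ decrease to zero. Then $h$ increases. If it stays
bounded, then $\eps^2\tau(W^{-2})\to0$ by dominated convergence, and so
$\ell D\to0$. Otherwise $\ell\to0$. In both cases $\max(\ell-\theta,0)\,D\to0$
for each $\theta>0$, and this function is bounded by $2$. Hence
$\limsup\int\ell D\,dx\,dy\le2\pi\theta$ on every bounded set. As $\theta$ is
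arbitrary, the third limit follows.

\section{The Integral Relations}\label{a:stokes}

In this appendix we prove Lemma~\ref{l:int}.

\subsection{Three Closed Forms}

For each cyclic permutation $(i,j,k)$ of $(1,2,3)$ define
\[
\Theta_i=dq_j\wedge dp_k+dp_j\wedge dq_k ,
\]
and put $\Gamma_i=p_i\Theta_3-p_3\Theta_i$ for $i=1,2$. These forms are smooth
on the \emph{whole} half--space, including the points where $\det K=0$. The
$\Theta_i$ are clearly closed. So are the $\Gamma_i$, because
\[
d\Gamma_1=dp_2\wedge\sum_idp_i\wedge dq_i,\qquad
d\Gamma_2=-dp_1\wedge\sum_idp_i\wedge dq_i,
\]
and $\sum dp_i\wedge dq_i=d(dL)=0$. On a plane $\eps=\mathrm{const}$ they
restrict to
\begin{equation}\label{eq:plane}
\Theta_3=D\,dx\wedge dy,\qquad
\Gamma_i=\Big(p_iD+p_3\frac{\partial p_3}{\partial q_i}\Big)dx\wedge dy .
\end{equation}

On $\mathcal U$ let $*$ be the Euclidean Hodge star of the coordinates $P$, so
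that $*dp_i=dp_j\wedge dp_k$. Write $A=K^{-1}$, so that
$dq_i=\sum_nA_{in}dp_n$. Then
\[
\Theta_i=(A_{jj}+A_{kk})*dp_i-A_{ji}*dp_j-A_{ki}*dp_k=\ell*dp_i-*dq_i,
\]
because $A$ is symmetric with trace $\ell$. Substituting $q=\zeta+\ell P$ gives
$\Theta_i=-*d\zeta_i-p_i*d\ell$. Since $\zeta_3=0$, we obtain
\begin{equation}\label{eq:star}
\Theta_3=-p_3*d\ell,\qquad \Gamma_i=p_3*d\zeta_i .
\end{equation}
In particular $\dv(p_3\nabla\ell)=0$ on $\mathcal U$.

Orient the half--space by $dx\wedge dy\wedge d\eps$. Since $\ell p_3=\eps$ and
$\det K\le0$,
\[
\ell p_3\,dp_1\wedge dp_2\wedge dp_3=-2\pi\,dm .
\]
Near $P=0$ the map \eqref{eq:blue} is a small perturbation of the inversion
$P\mapsto P/|P|^2$. It maps a punctured half--ball diffeomorphically onto a
neighborhood of infinity in the half--space. Let $\Sigma_s$ be the image of
the hemisphere $|P|=s$, $p_3>0$. Let $\mathcal R_{s,\delta}$ be the bounded
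region which lies under $\Sigma_s$ and above the plane $\eps=\delta$.

Suppose that $\Omega$ is a smooth two--form on the half--space and that
$d\Omega=f\,\ell p_3\,dp_1\wedge dp_2\wedge dp_3$ on $\mathcal U$. Since
$\mathcal U$ has full measure, Stokes' theorem gives
\begin{equation}\label{eq:stokes}
2\pi\int_{\mathcal R_{s,\delta}}f\,dm
=\int_{\rm base}\Omega-\int_{\Sigma_s\cap\{\eps>\delta\}}\Omega .
\end{equation}
The base is oriented by $dx\wedge dy$. The inversion reverses both the
orientation and the radial direction. So in the variables $P$ the last
integral is the flux through the hemisphere in the direction of increasing
$|P|$. We write $\partial_n$ for the derivative in this direction, and we note
that the integral of $p_3$ over the hemisphere is $\pi s^3$.

In both applications $f\ge0$. We first let $\delta\to0$ with $s$ fixed, so that
the bases stay in a bounded set, and then let $s\to0$. By monotone convergence
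the left side of \eqref{eq:stokes} tends to $2\pi\int f\,dm$.

\subsection{Proof of (\ref{eq:I})}

Let $\varphi_1,\varphi_2$ be the first derivatives of $\varphi$, and take
\[
\Omega=\varphi(\zeta)\,\Theta_3+\ell\sum_{i=1}^2\varphi_i(\zeta)\,\Gamma_i .
\]
By \eqref{eq:star}, $d\zeta_i\wedge\Theta_3+d\ell\wedge\Gamma_i=0$. Hence
$d\Omega=\ell\sum\varphi_{ij}(\zeta)\,d\zeta_j\wedge\Gamma_i$, and $f$ is the
integrand of \eqref{eq:I}.

By \eqref{eq:plane} and $\ell p_i=q_i-\zeta_i$, the density of $\Omega$ on the
base is
\[
\Big(\varphi(\zeta)+\sum_{i=1}^2\varphi_i(\zeta)(q_i-\zeta_i)\Big)D
+\eps\sum_{i=1}^2\varphi_i(\zeta)\frac{\partial p_3}{\partial q_i}.
\]
The first term is at most $\varphi(z)D$ by convexity. The integral of the
second term tends to zero by Lemma~\ref{l:est}, since $\zeta$ is bounded. So
the upper limit of the base integral as $\delta\to0$ is at most
$2\pi\int\varphi\,d\mu_X$.

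On the hemisphere the flux density is
$p_3\big(-\varphi(\zeta)\,\partial_n\ell+\ell\,\partial_n(\varphi(\zeta))\big)$.
By \eqref{eq:inf} it equals $p_3\big(2\varphi(0)s^{-3}+O(s^{-2})\big)$. The flux
therefore tends to $2\pi\varphi(0)$, and \eqref{eq:I} follows.

\subsection{Proof of (\ref{eq:II})}

By Lemma~\ref{l:pde}, $\dv q=\ell$ and $\curl q=0$. Hence
$\dv\zeta=-2\ell-P\cdot\nabla\ell$ and $\curl\zeta=P\times\nabla\ell$. The
integrand of \eqref{eq:II} is therefore
\[
f=4\ell^2+4\ell\,P\cdot\nabla\ell+|P|^2|\nabla\ell|^2 .
\]
Put $\gamma=\ell|P|^2$, which is at most $1$ by Lemma~\ref{l:est}, and take
\[
\Omega=-\tfrac12\ell\gamma\,\Theta_3+\ell^3p_3\sum_{\rm cyclic}p_i\,dp_j\wedge dp_k .
\]
This form is smooth on the half--space, and on $\mathcal U$ it equals
$\frac12\ell^2p_3*d\gamma$. From $\dv(p_3\nabla\ell)=0$ we get
$\dv(p_3\nabla\gamma)=p_3(8\ell+4P\cdot\nabla\ell)$. Also
$\nabla\ell\cdot\nabla\gamma=|P|^2|\nabla\ell|^2+2\ell\,P\cdot\nabla\ell$.
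Therefore
\[
\dv\big(\tfrac12\ell^2p_3\nabla\gamma\big)=f\,\ell p_3,
\]
and \eqref{eq:stokes} applies.

By $\|K\|\le h$, the absolute value of the density of $\Omega$ on the base is at
most
\[
\tfrac12\ell D+\ell^3p_3\,|P|\,|\partial_xP|\,|\partial_yP|
\le\tfrac12\ell D+\eps|P| .
\]
Its integral tends to zero by Lemma~\ref{l:est}.

On the hemisphere \eqref{eq:inf} gives $\gamma=1-|P|^2\sum v_j$, so
$\partial_n\gamma=-2Vs+O(s^2)$, while $\ell=s^{-2}+O(1)$. The flux is
$-\pi V+O(s)$. Thus $2\pi\int f\,dm=\pi V$, which is \eqref{eq:II}.

\section{The Resolvent Outside the Disc}\label{a:res}

In this appendix we prove Lemma~\ref{l:res}. The inequality
$r\le\limsup\|X^n\|_2^{1/n}$ follows from \eqref{eq:weyl}.

For the converse apply \eqref{eq:I} to $\varphi(w)=\max(|w|^2-r^2,0)^3$. The
right side is zero, and the Hessian of $\varphi$ is positive definite for
$|w|>r$. Hence $d\zeta=0$ almost everywhere, and so everywhere, on the open set
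where $|\zeta|>r$. It follows that $\varphi(\zeta)$ is constant on the
half--space. Since $\zeta\to0$ at infinity, the constant is zero. Thus
$|\zeta|\le r$ everywhere.

For $|z|>r$ and all $\eps>0$, Lemma~\ref{l:est} now gives
\[
|z|-r\le|z-\zeta|=\ell|p|\le h^{-1/2}.
\]
Let $\eps\to0$. We conclude that $z-X$ has an inverse $T(z)$ in the algebra of
affiliated operators, with $\|T(z)\|_2\le1/(|z|-r)$.

The identity $T(z)-T(w)=(w-z)T(z)T(w)$ shows that $T$ is locally Lipschitz in
$L^1$. As it is locally bounded in $L^2$, it is weakly continuous in $L^2$. The
same identity then shows that $\tau(AT(z))$ has the complex derivative
$-\tau(AT(z)^2)$ for every bounded $A$. A locally bounded Hilbert space valued
function is holomorphic if its pairings with a dense set of vectors are. So $T$
is holomorphic in $L^2$ on $|z|>r$. Its Laurent series at infinity is
$\sum X^nz^{-n-1}$, and this series must converge on all of $|z|>r$. Hence
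$\limsup\|X^n\|_2^{1/n}\le r$.

\end{document}
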